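\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Eg}{\mathbb E_{\mathrm{geo}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\bG}{\bar G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\dscan}{d_{\mathrm{scan}}}
\newcommand{\dhub}{d_{\mathrm{hub}}}
\newcommand{\dtri}{d_{\mathrm{tri}}}
\newcommand{\dpair}{d_{\mathrm{pair}}}
\newcommand{\dstat}{d_{\mathrm{stat}}}
\newcommand{\dcomp}{d_{\mathrm{comp}}}

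\title{Hubs and the limits of detecting high-dimensional\\ localized geometry in scale-free random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
About $k$ of the $n$ vertices of a power-law inhomogeneous random graph receive hidden positions on the unit sphere of $\mathbb R^d$ and connect according to them, in such a way that no edge probability changes. For every degree exponent $\tau\in(2,3)$, and for $k$ and $d$ polynomial in $n$, we find the largest dimension in which this community can be detected, up to a factor $n^{o(1)}$. We also find the threshold for efficient detection, by giving polynomial-time tests and a matching lower bound against polynomials of degree $n^{o(1)}$. Both thresholds have phases created by the hubs. Common neighbors of two hubs reveal communities below the planted clique barrier of the dense core. For $\tau>5/2$ and a range of sizes $k$, the triangles at a single hub attain the optimal threshold among all tests. The main step of the impossibility proof replaces the geometry, one coordinate at a time, by a much weaker one with the same triangle correlations.
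\end{abstract}

\section{Introduction}

Many observed networks have heavy-tailed degrees, and many contain groups of vertices that connect because they are similar. The inhomogeneous random graph (IRG) \cite{CL} is the usual null model for the first feature. The second is modeled by latent positions, as in the geometric inhomogeneous random graph (GIRG) \cite{BKL}. Bet, Michielan and Stegehuis \cite{BMS} combined the two by planting a small GIRG of fixed dimension in a scale-free IRG. They showed that a weighted triangle count detects it, and that the triangles at a vertex of large weight tell whether this vertex is a member.

Their results are sufficient conditions, for a community that is much denser than its surroundings. They close by asking for the theoretical limits when the community is no denser than the rest of the graph. In that case geometry is the only signal. Its strength is governed by the dimension, which is large when similarity depends on many features. The question is then in how many dimensions a community of a given size remains visible, and whether heavy tails help to see it.

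There is a natural guess. The vertices of weight about $\sqrt n$ form a dense and nearly homogeneous core, and the dense homogeneous problem has recently been solved \cite{BLY,SOH}. One may therefore expect the core to decide the matter. This guess turns out to be wrong, both statistically and computationally. The heaviest members of the community can carry more evidence than the whole core.

We prove the following.
\begin{itemize}
\item We determine the detection threshold for all $\tau\in(2,3)$ and all polynomial sizes and dimensions. It is the maximum of three terms. One of them comes from a single hub, and it dominates for some $k$ exactly when $\tau>5/2$.
\item We determine the computational threshold in the low-degree framework. It contains a further term, which comes from pairs of hubs. Here the single hub dominates for some $k$ exactly when $\tau>7/3$.
\item We show that a signed version of the localized triangle statistic of \cite{BMS} identifies the heavy members. Throughout the hub phase it finds the heaviest ones up to the dimension at which this becomes impossible.
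\end{itemize}

\subsection{Related literature}

Tests for a small community of increased density were studied in \cite{ACV} for Erd\H os--R\'enyi graphs and in \cite{BCHV} for IRGs. For geometry that involves all vertices, Bubeck, Ding, Eldan and R\'acz \cite{BDER} introduced signed triangles and found the threshold $d\asymp n^3$ in dense graphs. After progress in \cite{LMSY,HMS}, the threshold $(np\log(1/p))^3$ for edge density $p$ was proved for polynomial average degrees in \cite{DMSWX}. In scale-free graphs, \cite{MLS} introduced weighted triangles, and \cite{FGKS} studied cliques of GIRGs of growing dimension.

The works closest to ours, besides \cite{BMS}, are by Bok, Li and Yu \cite{BLY} and by Silber, Oren-Loberman and Huleihel \cite{SOH}. They plant a spherical geometric graph in an Erd\H os--R\'enyi graph. For constant $p$ they obtain the threshold $k^2\vee k^6/n^3$ up to logarithms, and the low-degree threshold $k^6/n^3$. Our two tests on the core are adaptations of theirs. For vanishing $p$ the statistical bounds of \cite{BLY} differ by a polynomial factor. In a scale-free graph, edge probabilities of all orders between $1/n$ and $1$ occur together and degrees can be far larger than $d$, so we need a different lower bound argument.

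That argument borrows from the Lindeberg method for multilinear polynomials \cite{MOO}, from masked Wishart matrices \cite{BBH}, from the truncated second moment method \cite{ACV} and from polymer expansions \cite{KP}. In homogeneous graphs, signed triangles were shown in \cite{HMS} to give the leading correction to the likelihood. Bounds on signed subgraph counts of spherical graphs were proved in \cite{BB}. We need a version that is sharp for two hubs with many common neighbors.

\subsection{Structure of the paper}

Section~\ref{sec:model} defines the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} comments on them. Section~\ref{sec:counts} estimates signed subgraph counts. These estimates yield the tests in Section~\ref{sec:tests} and the low-degree bound in Section~\ref{sec:lowdeg}. Impossibility is proved in Section~\ref{sec:lower}, with two lemmas deferred to the appendix.

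\paragraph{Notation.}
We write $a\ll b$ if $a\le n^{-c}b$ for some fixed $c>0$ and all large $n$. The symbol $\Lambda\ge1$ denotes a deterministic factor $n^{o(1)}$. It may change from line to line, but it never depends on a vertex, subgraph or coordinate. A quantity is \emph{negligible} if it is $O(n^{-c})$ for every $c$, and w.h.p.\ means with probability $1-o(1)$. We identify a graph $H$ with its edge set and write $y^H=\prod_{e\in H}y_e$, and likewise for other index sets. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

\section{Model}\label{sec:model}

We observe a graph on $[n]$ with edge indicators $G_{ij}$. As in \cite{BMS}, the vertex weights are known.

\begin{assumption}
For some fixed $\tau\in(2,3)$, the weights $w_1\ge\dots\ge w_n$ satisfy $w_i\asymp(n/i)^{1/(\tau-1)}$ uniformly in $i$.
\end{assumption}

\paragraph{Null model.}
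Under $P_0$ the edges are independent, with probabilities
\[
p_{ij}=\min\Big(\frac{w_iw_j}{\mu n},1\Big),
\]
where $\mu>0$ is fixed. Values in $(1-n^{-3},1)$ are rounded to $1$, which changes both hypotheses by at most $1/n$ in total variation. Put $v_{ij}=\min(p_{ij},1-p_{ij})$ and $\bG_{ij}=G_{ij}-p_{ij}$. A pair is \emph{active} if $v_{ij}>0$, and then $v_{ij}\ge n^{-3}$. The other pairs are always edges, and we ignore them.

\paragraph{Alternative model.}
Under $P_1$ each vertex joins the community $S$ independently with probability $\eps=k/n$. Members receive independent uniform positions $x_i$ on the unit sphere of $\mathbb R^d$. Let $Z_{ij}=\sqrt d\,\langle x_i,x_j\rangle$. Two members are adjacent if and only if
\[
Z_{ij}\ge t_{ij},\qquad\text{where }\Prob(Z_{ij}\ge t_{ij})=p_{ij}.
\]
All other pairs behave as under $P_0$. Neither $S$ nor the positions are observed.

Thus $j$ connects to $i$ when it lies in the ball of volume $p_{ij}$ around $x_i$. This is the threshold GIRG rule in the sparse community scaling of \cite[Section~4]{BMS}, with the torus replaced by the sphere that is standard in high dimensions. Every edge has the same probability under both hypotheses.

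\paragraph{Scaling.}
Throughout, $k=n^{\kappa+o(1)}$ and $d=n^{\delta+o(1)}$ with fixed $\kappa\in(0,1]$ and $\delta>0$. Put
\[
N=n^{(3-\tau)/2},\qquad K=\eps N=k\,n^{-(\tau-1)/2}.
\]
The \emph{core}, formed by the vertices of weight of order $\sqrt n$, has size of order $N$. Its expected number of members is of order $K$.

\section{Main results}\label{sec:results}

A test is \emph{asymptotically powerful} if the sum of its two error probabilities tends to zero. If $\TV(P_0,P_1)\to0$, this sum tends to one for every test. Four dimensions appear in the results, each attached to a statistic.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
dimension & exponent of $n$ & statistic\\ \hline
$\dscan=K^2$ & $2\kappa-\tau+1$ & scan over subsets of the core\\
$\dtri=\eps^3K^3$ & $6\kappa-\frac32(\tau+1)$ & triangles in the core\\
$\dhub=\eps^2K^{4-2/(\tau-1)}$ & $\big(6-\frac2{\tau-1}\big)\kappa-2\tau+1$ & triangles at one hub\\
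$\dpair=\eps K^2$ & $3\kappa-\tau$ & common neighbors of two hubs
\end{tabular}
\end{center}

\subsection{Detection}

\begin{thm}\label{thm:stat}
Let $\dstat=\max(\dscan,\dhub,\dtri)$.
\begin{enumerate}[(i)]
\item If $d\ll\dstat$, there is an asymptotically powerful test.
\item If $d\gg\dstat$, then $\TV(P_0,P_1)\to0$.
\end{enumerate}
\end{thm}

For $\tau\le5/2$ the maximum passes from $\dscan$ to $\dtri$ at $\kappa=(\tau+5)/8$. For $\tau>5/2$ these two phases are separated by the \emph{hub phase}
\begin{equation}\label{eq:hubphase}
\frac{\tau(\tau-1)}{4\tau-6}<\kappa<\frac{(\tau-1)(5-\tau)}4,
\end{equation}
in which $\dhub$ exceeds both by a power of $n$.

\subsection{Efficient detection}

Let $i_0=1/(\eps\log n)$. With probability at least $1-1/\log n$, no vertex $i<i_0$ is a member. Let $\E_1^*$ denote expectation under $P_1$ conditioned on this event.

\begin{thm}\label{thm:comp}
Let $\dcomp=\max(\dpair,\dhub,\dtri)$.
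\begin{enumerate}[(i)]
\item If $d\ll\dcomp$, there is an asymptotically powerful test that runs in polynomial time.
\item If $d\gg\dcomp$ and $D=n^{o(1)}$, then uniformly over polynomials $f$ of degree at most $D$ in the edge indicators,
\[
|\E_1^*f-\E_0f|\le o(1)\sqrt{\Var_0f}.
\]
\end{enumerate}
\end{thm}

So efficient detection in some polynomial dimension is possible as soon as $\kappa>\tau/3$. Triangles in the core need $K\gg\sqrt N$, the planted clique barrier, which is the stronger condition $\kappa>(\tau+1)/4$. For $\tau\le7/3$ the maximum passes from $\dpair$ to $\dtri$ at $\kappa=(\tau+3)/6$. For $\tau>7/3$ the term $\dhub$ dominates when $(\tau-1)^2/(3\tau-5)<\kappa<(\tau-1)(5-\tau)/4$.

\subsection{Identification}

Fix a large constant $c_1$. For an integer $1\le h\le N/\log n$, put
\[
n_h=\lceil c_1N^2/h\rceil,\qquad Q_h=(n_h,2n_h],\qquad q_h=(h/N)^{2/(\tau-1)}.
\]
A vertex $a\in(h,2h]$ connects to each vertex of $Q_h$ with a probability in $[c,1/2]$, for a constant $c>0$. Two vertices of $Q_h$ connect with probability of order $q_h$. Define
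\[
W(a)=\sum_{j<l\in Q_h}\bG_{aj}\bG_{al}\bG_{jl},\qquad
\hat S_h=\big\{a\in(h,2h]:W(a)>n_h\sqrt{q_h}\log^2n\big\}.
\]

\begin{thm}\label{thm:id}
\begin{enumerate}[(i)]
\item If $d\ll k^4n^{1-2\tau}w_h^{2\tau-4}$, then $\hat S_h\subseteq S$ w.h.p., and $P_1(a\in\hat S_h\mid a\in S)\to1$ uniformly in $a\in(h,2h]$.
\item If $d\gg\dstat$, then $\TV\big(P_1(\cdot\mid a\in S),P_1(\cdot\mid a\notin S)\big)\to0$ uniformly in $a\ge i_0$.
\end{enumerate}
\end{thm}

The heaviest members have rank $h=n^{o(1)}/\eps$, for which the condition in (i) reads $d\ll\dhub$. In the hub phase \eqref{eq:hubphase} the two parts therefore match.

\section{Discussion}\label{sec:discussion}

\paragraph{Why hubs matter.}
In a global count, each vertex of a subgraph costs a factor $\eps$ in the mean. A hub escapes this cost. There are only polynomially many candidates, so trying all of them costs a power of $\log n$. The heaviest member has about $KN$ potential neighbors whose edges to it are neither almost certain nor rare. Conditioning on one such hub gives $\dhub$, and conditioning on two gives $\dpair$.

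\paragraph{The lower bound.}
If $S$ were known, its geometry would be visible up to $d=K^3$. So we cannot simply condition on $S$ and remove the geometry. Instead we show that for $d\gg K^2$ only the triangle correlations are visible given $S$. For a small power $A$ of $n$, we keep each coordinate with probability $A^{-3}$ and amplify it by $A$. Triangle correlations are unchanged, while the geometric part of the variance of an edge shrinks by a factor $A$. For the resulting model we can compute the second moment over $S$.

\paragraph{What remains open.}
We determine exponents, and not the logarithmic factors at the thresholds. Bounded and subpolynomial dimensions are not treated, and neither is the maximum norm on the torus. Theorem~\ref{thm:comp}(ii) is the customary evidence of hardness \cite{KWB}, and is not a statement about all polynomial-time algorithms. Outside the hub phase, the two parts of Theorem~\ref{thm:id} leave a gap.

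\section{Signed subgraph counts}\label{sec:counts}

Put $\tilde w_i=w_i/\sqrt{\mu n}$ and $u_i=\tilde w_i^{(\tau-1)/2}$, so that $u_i^2\asymp N/i$. Let $\mathsf V=(v_{ij})$, with zero diagonal.

\begin{lemma}\label{lem:weights}
\begin{enumerate}[(i)]
\item Every active pair satisfies $v_{ij}\le u_iu_j\le1$.
\item $\sum_iu_i^2\le\Lambda N$, and $u_i^2\le\Lambda K$ for $i\ge i_0$.
\item $\eps^6\tr\mathsf V^3\le\Lambda\dtri$, and $\eps^4(\mathsf V^3)_{ii}\le\Lambda\dhub$ for $i\ge i_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
An active pair has $v_{ij}\le\tilde w_i\tilde w_j<1$, and $(\tau-1)/2<1$. This gives (i). Part (ii) follows from $u_i^2\asymp N/i$, and then $\tr\mathsf V^3\le(\sum_iu_i^2)^3\le\Lambda N^3$. If $ij$ is active, then $\tilde w_j^2=u_j^2\tilde w_j^{3-\tau}\le u_j^2\tilde w_i^{\tau-3}$. Hence, for $i\ge i_0$,
\[
(\mathsf V^3)_{ii}\le\tilde w_i^2\Big(\sum_{j:\,ij\text{ active}}\tilde w_j^2\Big)^2\le\Lambda N^2\tilde w_i^{2\tau-4}\le\Lambda N^2K^{2-2/(\tau-1)}.\qedhere
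\]
\end{proof}

For a $2$-connected graph $H$, let $\nu(H)$ be the least number of edges of a spanning $2$-connected subgraph. An ear decomposition with its single-edge ears omitted shows that $\nu(H)\le2|V(H)|-3$. Put
\[
x(H)=1\ \text{ if $H$ is a triangle},\qquad x(H)=\max\big(\nu(H)/2,\,|H|/3\big)\ \text{ otherwise}.
\]
A \emph{piece of order $y$} is a set of at most $2y$ pairs. A triangle also counts as a piece of order $1$. Thus a closed walk of length $\ell\ge3$ gives a piece of order $\ell-2$. The next lemma uses a classical observation on minimally $2$-connected graphs \cite{Dirac}.

\begin{lemma}\label{lem:cover}
Pieces that cover a $2$-connected graph $H$ have total order at least $x(H)$.
\end{lemma}

\begin{proof}
Let $y$ be the total order. Clearly $|H|\le3y$, so we may assume that $H$ is not a triangle. Assign each edge of $H$ to one piece containing it. Let $t$ be the number of triangles of order $1$ that receive three edges. These triangles lie in $H$ and are edge-disjoint, and $|H|\le2y+t$.

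Consider a triangle in a $2$-connected graph with at least four vertices. By Menger's theorem, two of its vertices are joined by a path with nonempty interior outside the triangle. The edge between these two vertices is then a chord of a cycle, so deleting it preserves $2$-connectivity. Doing this for the $t$ triangles in turn gives $\nu(H)\le|H|-t\le2y$.
\end{proof}

Write $\Eg$ for expectation when all vertices involved are members.

\begin{lemma}\label{lem:fourier}
Let $D=n^{o(1)}$. All pairs below are active.
\begin{enumerate}[(i)]
\item $|t_e|=O(\sqrt{\log n})$, $\;p_e=\bar\Phi(t_e)+O(\Lambda v_e/d)$, and $cv_e\le\varphi(t_e)\le\Lambda v_e$.
\item Every triangle $\triangle$ has $\Eg\bG^\triangle\ge cv^\triangle/\sqrt d$. If $|Z_{ab}|\le\log n$, then
\[
\Eg[\bG_{aj}\bG_{bj}\mid x_a,x_b]=\varphi(t_{aj})\varphi(t_{bj})Z_{ab}/\sqrt d+O(\Lambda/d).
\]
\item If $H$ is $2$-connected and $|H|\le D$, then $|\Eg\bG^H|\le\Lambda^{|H|}v^Hd^{-x(H)/2}$.
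\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $D\ge3$. Take $r\le D$ vertices, and let $Z=(Z_{ij})$, with zero diagonal. Its entries have joint density proportional to $\det(I+Z/\sqrt d)^{(d-r-1)/2}$ \cite[Section~5.1]{Muirhead}. We have $\Prob(|Z_{ij}|>z)\le2e^{-z^2/2}$, which gives the bound on $t_e$. It also shows that the complement of the box $\max|Z_{ij}|\le D\log n$ has probability at most $(n^3d)^{-D}$, so it can be ignored in all three parts. On the box the density equals $c_*e^{\Psi}\prod_{i<j}\varphi(Z_{ij})$, where
\[
\Psi=\frac{r+1}{2d}\sum_{i<j}Z_{ij}^2+\frac{d-r-1}2\sum_{\ell\ge3}\frac{(-1)^{\ell+1}}{\ell\,d^{\ell/2}}\tr Z^\ell.
\]
There $\Psi=o(1)$, so $c_*=1+o(1)$.

For $r=2$ the density is $\varphi(Z_{12})(1+O(\Lambda/d))$. Together with the Mills ratio bounds this gives (i). For $r=3$ it is
\[
\varphi(Z_{12})\varphi(Z_{13})\varphi(Z_{23})\big(1+Z_{12}Z_{13}Z_{23}/\sqrt d+O(\Lambda/d)\big).
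\]
Since $\int_t^\infty z\varphi(z)\,dz=\varphi(t)$, this gives (ii). For the conditional statement, note that $Z_{aj}$ and $Z_{bj}$ keep their marginal laws given $x_a,x_b$, so the box can again be imposed.

For (iii), view $\Psi$ as a sum of monomials, one for each closed walk and one for each square $Z_{ij}^2$. A walk of length $\ell$ has order $\ell-2$, and we give the squares order $2$. On the box, the absolute values of the monomials of order $y$ have suprema that sum to at most $(\Lambda/\sqrt d)^y$. After enlarging $\Lambda$, the same holds for the products of total order $y$ in the expansion of $e^\Psi$.

Integrate one such product against $\bG^H\prod\varphi(Z_{ij})$ over the box. An edge $e\in H$ whose variable does not occur in the product factors out, and contributes $O(\Lambda v_e/d)$ by (i). After bounding the product by its supremum, every other edge of $H$ contributes $O(v_e)$. If $j$ edges do not occur, regard each as a piece of order $2$. Lemma~\ref{lem:cover} then gives $y+2j\ge x(H)$. Therefore
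\[
|\Eg\bG^H|\le\Lambda^{|H|}v^H\sum_{y\ge0}(\Lambda/\sqrt d)^y\,d^{-(x(H)-y)_+/2},
\]
and (iii) follows because $x(H)\le|H|$.
\end{proof}

\section{Detection and identification: proofs}\label{sec:tests}

This section proves part (i) of the three theorems. Each test is used when $d$ is polynomially below its dimension in the table, and this forces $K\gg1$.

We use two facts about signed triangles of members. Two triangles that share at most one vertex are uncorrelated, by rotational invariance. If two distinct triangles share an edge $e$, let $C$ be the four-cycle formed by their other edges. Since $\bG_e^2=p_e(1-p_e)+(1-2p_e)\bG_e$ and $x(C)=x(C\cup\{e\})=2$, Lemma~\ref{lem:fourier} gives
\begin{equation}\label{eq:cov}
|\Eg\,\bG_e^2\bG^C|\le\Lambda v^C/d.
\end{equation}

\subsection{Triangles in the core}

Let $C_t=(tc_1N,(t+1)c_1N]$ for $t=1,2,3$. All pairs in these sets have $p_{ij}\in[c,1/2]$. For $U_t\subseteq C_t$, put
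\[
T(U_1,U_2,U_3)=\sum_{i\in U_1,\,j\in U_2,\,l\in U_3}\bG_{ij}\bG_{jl}\bG_{il}.
\]
Under $P_1$, condition on $S$. W.h.p.\ each $S_t=S\cap C_t$ has $(1+o(1))c_1K$ elements. Then $T(S_1,S_2,S_3)$ has mean at least $cK^3/\sqrt d$ and variance $O(K^3+\Lambda K^4/d)$. If $d\ll K^3$, it is w.h.p.\ at least half its mean.

\paragraph{The case $d\ll\dtri$.}
Reject when $T(C_1,C_2,C_3)>N^{3/2}\log n$. Under $P_0$ this statistic has mean zero and variance $O(N^3)$. Under $P_1$, a triangle not contained in $S$ has two edges that are independent of everything else. Such triangles are centered and uncorrelated, so their sum has variance $O(N^3)$. The test is powerful because $K^3/\sqrt d\gg N^{3/2}$.

\paragraph{The case $d\ll\dscan$.}
Reject when $T(U_1,U_2,U_3)>K^2\log^2n$ for some sets of size at most $2c_1K$. Under $P_1$ this happens w.h.p., since $K^3/\sqrt d\gg K^2$.

There are $n^{O(K)}$ choices of sets. Under $P_0$, the norm bound for matrices with independent bounded centered entries \cite[Theorem~4.4.5]{Ver} and a union bound show that w.h.p.\ all the submatrices $\bG_{U_1U_3}$ have operator norm $O(\sqrt{K\log n})$. Condition on the pairs that meet $C_3$. Then $T$ is a linear form in the entries of $\bG_{U_1U_2}$, whose squared coefficients sum to $\|\bG_{U_1U_3}\bG_{U_3U_2}\|_F^2=O(K^3\log n)$. By Hoeffding's inequality it exceeds the threshold with probability at most $e^{-cK\log^3n}$. A union bound finishes the proof.

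\subsection{Triangles at one hub}

Under either hypothesis, Markov's inequality gives $\|\bG_{Q_hQ_h}\|_F^2\le n_h^2q_h\log n$ w.h.p. Suppose that $a$ is not a member, and condition on the graph on $Q_h$. Then $W(a)$ is a quadratic form with zero diagonal in independent bounded centered variables. By the Hanson--Wright inequality \cite[Theorem~6.2.1]{Ver}, it exceeds $\log^{3/2}n$ times the Frobenius norm with negligible probability. So w.h.p.\ $\hat S_h\subseteq S$ under $P_1$, and $\hat S_h=\emptyset$ under $P_0$.

Now condition on $a\in S$. Terms of $W(a)$ that share only the vertex $a$ are uncorrelated. By Lemma~\ref{lem:fourier}(ii) and \eqref{eq:cov},
\[
\E W(a)\ge c\,\eps^2n_h^2q_h/\sqrt d,\qquad \Var W(a)\le O(n_h^2q_h)+\Lambda\eps^3n_h^3q_h^2/d.
\]
The hypothesis of Theorem~\ref{thm:id}(i) says that $d\ll\eps^4n_h^2q_h$, which also implies $\eps n_h\gg1$. The mean is therefore polynomially larger than both the standard deviation and the threshold. This proves Theorem~\ref{thm:id}(i).

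If $d\ll\dhub$, take $h=\lceil\eps^{-1}\log n\rceil$ and reject when $\hat S_h\ne\emptyset$. Here $\eps^4n_h^2q_h\ge\dhub/\Lambda$. The set $(h,2h]$ contains a member w.h.p., and the estimates above apply to the first one. So this test is powerful.

\subsection{Common neighbors of two hubs}

If $d\ll\dpair$, take the same $h$, and reject when
\[
\Big|\sum_{j\in Q_h}\bG_{aj}\bG_{bj}\Big|>\sqrt{n_h}\log n\quad\text{for some distinct }a,b\in(h,2h].
\]
Under $P_0$ this has negligible probability, by Hoeffding's inequality. Under $P_1$, w.h.p.\ $(h,2h]$ contains two members, and the first two, $a$ and $b$, satisfy $1/\log n\le|Z_{ab}|\le\log n$. Given $x_a$ and $x_b$ the summands are independent. By Lemma~\ref{lem:fourier}(ii), the mean of the sum has absolute value at least $\eps n_h/(\Lambda\sqrt d)$. This is $\gg\sqrt{n_h}$, because $\eps^2n_h\ge\dpair/\Lambda$. So this test is powerful too. All tests except the scan run in polynomial time. \qed

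\section{Low-degree polynomials: proof of Theorem~\ref{thm:comp}(ii)}\label{sec:lowdeg}

Choose $\eta>0$ with $d\ge n^\eta\max(1,\dcomp)$. The monomials $\bG^H/\prod_{e\in H}\sqrt{p_e(1-p_e)}$ form an orthonormal basis under $P_0$. Their $\E_1^*$-expectation receives a contribution only when $V(H)\subseteq S$. By the Cauchy--Schwarz inequality it suffices to show that
\begin{equation}\label{eq:adv}
\sum_{0<|H|\le D}\eps^{2|V(H)|}a(H)\to0,\qquad\text{where }a(H)=\frac{(\Eg\bG^H)^2}{\prod_{e\in H}p_e(1-p_e)}
\end{equation}
and all vertices are at least $i_0$. By rotational invariance at cut vertices, $a(H)$ is multiplicative over the blocks of $H$, and it vanishes if $H$ has a bridge. Let $\beta$ be the larger of
\[
\sum_B\eps^{2|V(B)|}a(B)\qquad\text{and}\qquad\max_{i\ge i_0}\sum_{B:\,i\in V(B)}\eps^{2|V(B)|-2}a(B),
\]
where $B$ ranges over $2$-connected graphs with at most $D$ edges. The blocks of $H$ can be listed so that each meets the earlier ones in at most one vertex, and there are at most $D$ choices for that vertex. So the sum in \eqref{eq:adv} is at most $\sum_{j\ge1}((D+1)\beta)^j$, and we only need $\beta\ll1$.

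By Lemma~\ref{lem:fourier}, $a(B)\le\Lambda^{|B|}v^Bd^{-x(B)}$. Triangles contribute at most $\Lambda n^{-\eta}$ to $\beta$, by Lemma~\ref{lem:weights}(iii). Fix any other isomorphism type, with or without a root, and a spanning $2$-connected subgraph of it with $\nu=\nu(B)$ edges. Bound $v_{ij}$ by $u_iu_j$ on this subgraph and by $1$ elsewhere. By Lemma~\ref{lem:weights}(ii), a vertex of degree $j\ge2$ in the subgraph contributes
\[
\eps^2\sum_{i\ge i_0}u_i^j\le\eps(\Lambda K)^{j/2},
\]
or at most $(\Lambda K)^{j/2}$ if it is the root. Since $|V(B)|-1\ge\nu/2$, the type contributes at most
\[
\Lambda^{|B|}(\eps K^2)^{\nu/2}d^{-x(B)}\le\Lambda^{|B|}n^{-\eta x(B)}\le(\Lambda n^{-\eta/3})^{|B|}.
\]
There are at most $D^{3m}\le\Lambda^m$ rooted types with $m$ edges. Hence $\beta\le\Lambda n^{-\eta/3}$. \qed

\section{Impossibility: proof of Theorems~\ref{thm:stat}(ii) and~\ref{thm:id}(ii)}\label{sec:lower}

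Let $\bar d=\max(1,\dstat)$, and fix $\eta>0$ so small that $A=n^\eta$ satisfies $d\ge A^{20}\bar d$. Put
\[
K_1=A\max(1,K),\qquad K_2=AK_1,\qquad m_0=\lceil A^4\rceil,\qquad\zeta=n^{-5}/d.
\]
Fix an integer $L$ with $A^{-L}\le\zeta^5$.

Let vertex $i$ join $S$ with probability $\pi_i=\eps\one\{i\ge i_0\}$, except that one vertex $a\ge i_0$ may have $\pi_a\in\{0,1\}$. Both theorems follow if we show that the resulting law is within $o(1)$ of $P_0$, uniformly in $a$. Lemma~\ref{lem:weights} gives
\begin{equation}\label{eq:pi}
\sum_i\pi_iu_i^2\le\Lambda K,\qquad
\sum_{i,j,l}\pi_i^2\pi_j^2\pi_l^2v_{ij}v_{jl}v_{il}\le\Lambda\bar d,\qquad
\max_{i\ge i_0}\sum_{j,l}\pi_j^2\pi_l^2v_{ij}v_{jl}v_{il}\le\Lambda\bar d.
\end{equation}
In the last sum, the terms with $j=a$ vanish unless $ia$ is active, and then they total at most $u_iu_a\sum_l\pi_lu_l^2\le\Lambda K$. By Markov's inequality, w.h.p.
\begin{equation}\label{eq:S}
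\sum_{i\in S}u_i^2\le K_1,\qquad\text{and hence}\qquad\sum_{\ell\text{-cycles }C\text{ in }S}v^C\le K_1^\ell\quad\text{for all }\ell.
\end{equation}

\subsection{Replacing the coordinates}

Fix $S$ satisfying \eqref{eq:S}. We first smooth the connection rule. Let an active pair $e$ of members be an edge with probability
\[
h_e(Z_e)=\zeta+(1-2\zeta)\Phi\big((Z_e-t_e)/\zeta\big),
\]
and replace $p_e$ everywhere by $\E h_e(Z_e)=p_e+O(\zeta)$. Since $Z_e$ has a bounded density, both hypotheses change by $O(n^2\zeta)$.

Write $x_i=g_i/\|g_i\|$ with standard Gaussian vectors $g_i$. Let $\sigma_{is}$ be the sign of $g_{is}$, and put $\sigma_{e,s}=\sigma_{is}\sigma_{js}$ for $e=ij$. The signs are uniform and independent of the \emph{magnitudes} $|g_{is}|$, and
\[
Z_e=\frac{\lambda_e}{\sqrt d}\sum_{s=1}^d|g_{is}g_{js}|\,\sigma_{e,s},\qquad\lambda_e=\frac d{\|g_i\|\|g_j\|}.
\]
Given the magnitudes, $h_e(Z_e)$ is a function of $(\sigma_{e,s})_s\in\{\pm1\}^d$. Let $f_e$ be its multilinear extension to $\mathbb R^d$. Define
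\begin{gather*}
F_{e,m}(z)=f_e(z_1,\dots,z_m,\sigma_{e,m+1},\dots,\sigma_{e,d})=\sum_{I\subseteq[m]}\hat F_{e,m}(I)z^I,\\
Y_{e,m}=\frac1{\sqrt d}\sum_{s>m}g_{is}g_{js},\qquad
\omega_{e,m}(\rho)=\zeta+\exp\Big(-\frac{(t_e-Y_{e,m})^2}{2\rho^2}\Big),\qquad
\omega_{e,m}=\omega_{e,m}\big(\sqrt{m/d}\big).
\end{gather*}
The quantity $\omega_{e,m}$ measures how undecided the pair $e$ is once the last $d-m$ coordinates are known. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:edge}
For $m_0\le m\le d$ there is an event $\cG_m$, determined by the magnitudes and the signs with $s>m$, whose complement has negligible probability and which has the following properties.
\begin{enumerate}[(i)]
\item On $\cG_m$, every active pair $e$ in $S$ satisfies $|Z_e-Y_{e,m}|\le\Lambda m/\sqrt d$ and
\[
\min\big(\hat F_{e,m}(\emptyset),1-\hat F_{e,m}(\emptyset)\big)\ge\frac{\omega_{e,m}}\Lambda,\qquad
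|\hat F_{e,m}(I)|\le\frac{\Lambda\,\omega_{e,m}}{m^{|I|/2}}\quad(1\le|I|\le L).
\]
\item On $\cG_d$, also $\omega_{e,d}\le\Lambda v_e$ and $|\hat F_{e,d}(\emptyset)-p_e|\le\Lambda v_e/\sqrt d$.
\item If $0\le\rho^2-m/d\le1/\log n$, then every cycle $C$ of active pairs in $S$ satisfies
\[
\E\Big[\one_{\cG_m}\prod_{e\in C}\omega_{e,m}(\rho)\Big]\le(\Lambda\rho)^{|C|}v^C.
\]
\end{enumerate}
\end{lemma}

Let $B_s=0$ for $s\le m_0$, and let $B_s$, $s>m_0$, be independent Bernoulli variables with mean $A^{-3}$. For $m_0\le m\le d$, \emph{hybrid $m$} is the graph in which the active pairs of members are conditionally independent, with probabilities
\[
f_e\big(AB_1\sigma_{e,1},\dots,AB_m\sigma_{e,m},\ \sigma_{e,m+1},\dots,\sigma_{e,d}\big),
\]
clipped to $[0,1]$. Clipping is needed because $f_e$ is evaluated outside the cube.

\begin{prop}\label{prop:hybrid}
Uniformly in $S$ satisfying \eqref{eq:S}, the smoothed graph and hybrid $d$ are at total variation distance $o(1)$.
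\end{prop}

\begin{proof}
\textbf{Part A: the first $m_0$ coordinates.}
Let $\rho=A^5/\sqrt d$, and call $e$ \emph{live} if $|t_e-Y_{e,m_0}|\le\rho$. The indicator of this event is at most $2\omega_{e,m_0}(\rho)$. By Lemma~\ref{lem:edge}(iii) and \eqref{eq:S}, the probability that $\cG_{m_0}$ holds and the live pairs contain a cycle is at most $\sum_{\ell\ge3}(\Lambda\rho K_1)^\ell=o(1)$.

Condition on the magnitudes and the signs with $s>m_0$. Suppose that $\cG_{m_0}$ holds and that the live pairs form a forest. For a pair that is not live, $Z_e$ stays on one side of $t_e$, at distance at least $\rho/2$. So the first $m_0$ signs change $h_e(Z_e)$ negligibly. On a forest, the vectors $(\sigma_{e,s})_{s\le m_0}$ are independent and uniform. Averaging over them sets the first $m_0$ arguments of each $f_e$ to zero. Hence the smoothed graph is within $o(1)$ of hybrid $m_0$.

\medskip\noindent\textbf{Part B: one further coordinate.}
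Let $m>m_0$. Condition on everything except $B_m$, the signs $(\sigma_{im})_i$, and the edges. In hybrids $m-1$ and $m$, the edge probabilities before clipping are
\[
q_e+q_e'\sigma_{e,m}\qquad\text{and}\qquad q_e+q_e'AB_m\sigma_{e,m}.
\]
Here $q_e=\sum_I\hat F_{e,m}(I)z^I$ and $q_e'=\sum_I\hat F_{e,m}(I\cup\{m\})z^I$, where $I\subseteq[m-1]$ and $z_s=AB_s\sigma_{e,s}$.

For fixed $e$ the $z_s$ are independent and centered, with $\E z_s^2\le1/A$, and they are independent of the coefficients. By Parseval's identity, the terms with $|I|\ge L$ in either sum have second moment at most $A^{-L}\le\zeta^5$. So their total is at most $\zeta^2$ in absolute value, except with probability $\zeta$.

For the other terms, work on $\cG_m$ and condition on the $B_s$. Except with negligible probability, at most $2m/A^3$ of $B_1,\dots,B_{m-1}$ are nonzero. By Lemma~\ref{lem:edge}(i), the terms with $1\le|I|<L$ then have $L^2$ norm at most $\Lambda\omega_{e,m}/\sqrt A$ in $q_e$, and at most $\Lambda\omega_{e,m}/\sqrt{Am}$ in $q_e'$. By hypercontractivity \cite[Theorem~9.21]{OD}, a polynomial of bounded degree in uniform signs exceeds $A^{1/8}$ times its $L^2$ norm with negligible probability. So there is an event $\cG_m'\subseteq\cG_m$ of probability $1-O(n^2\zeta)$ on which, for all $e$,
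\[
\min(q_e,1-q_e)\ge\omega_{e,m}/\Lambda,\qquad|q_e'|\le\Lambda\omega_{e,m}/\sqrt m.
\]
On $\cG_m'$ no clipping occurs, because $\sqrt m\ge A^2$. Moreover $a_e:=(q_e')^2/(q_e(1-q_e))\le\Lambda\omega_{e,m}/m$.

Expand the densities of the two conditional laws, relative to the product of the $\mathrm{Bernoulli}(q_e)$ laws, in the orthonormal monomials. The expectation of $\prod_{e\in H}\sigma_{e,m}$ is $1$ if $H$ is \emph{even}, meaning that all its degrees are even, and $0$ otherwise. So a nonempty even $H$ has coefficient $\pm\sqrt{a^H}$ in hybrid $m-1$, and $A^{|H|-3}$ times that in hybrid $m$. In particular, \emph{the coefficients of triangles agree}.

Let $\Gamma_\ell$ be the sum of $A^{2\ell}a^C$ over the $\ell$-cycles $C$, and let $\Gamma=\sum_{\ell\ge3}\Gamma_\ell$. Every even graph is an edge-disjoint union of cycles. The squared $L^2$ distance between the densities is therefore at most
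\[
\sum_{H\text{ even},\,|H|\ge4}A^{2|H|}a^H\le e^\Gamma-1-\Gamma_3.
\]
So the conditional total variation distance is at most $\Gamma+(\sum_{\ell\ge4}\Gamma_\ell)^{1/2}$, which is trivially true also when $\Gamma>1$. By Lemma~\ref{lem:edge}(iii) and \eqref{eq:S},
\[
\E[\one_{\cG_m'}\Gamma_\ell]\le\gamma_m^\ell,\qquad\gamma_m=\Lambda A^2K_1/\sqrt{md}=o(1).
\]
By Jensen's inequality, the two hybrids are at distance $O(\gamma_m^2+n^2\zeta)$. The sum over $m\le d$ is at most $\Lambda A^4K_1^2/d+O(n^{-3})=o(1)$.
\end{proof}

\subsection{Reduction to signs on a sparse graph}

Let $J=\{s:B_s=1\}$. As in Part B, discarding the terms of degree above $L$ changes hybrid $d$ by $o(1)$. The edge probabilities before clipping become $p_e+\frac14v_e(\alpha_e+\psi_e)$, where
\[
\alpha_e=\frac4{v_e}\big(\hat F_{e,d}(\emptyset)-p_e\big),\qquad
\psi_e=\frac4{v_e}\sum_{I\subseteq J,\ 1\le|I|\le L}\hat F_{e,d}(I)A^{|I|}\prod_{s\in I}\sigma_{e,s}.
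\]
By Lemma~\ref{lem:edge}, except with negligible probability the coefficients of $\psi_e$ satisfy
\begin{equation}\label{eq:soft}
|J|\le2d/A^3,\qquad\hat\psi_e(\emptyset)=0,\qquad|\hat\psi_e(I)|\le A^{-1/8}b_0^{|I|},\qquad\text{where }b_0=A^{7/6}/\sqrt d.
\end{equation}
Put $b=A^{5/4}/\sqrt d$, and fix an integer $R$ with $\vartheta:=2A^{-R/4}\le n^{-3}$. For $\sigma=\pm1$ we have $(1+b_0\sigma)^{2R}=(1+O(b_0^2))(1+b_1\sigma)$ with $0\le b_1\le2Rb_0\le b$. Since $|J|b_0^2\to0$, \eqref{eq:soft} implies
\begin{equation}\label{eq:power}
\big|\widehat{\psi_e^{2R}}(I)\big|\le\vartheta\,b^{|I|}\quad\text{for all }I\subseteq J.
\end{equation}
In particular, given such coefficients, $|\psi_e|>1$ has probability at most $\vartheta$.

The variable $\alpha_{ij}$ depends only on the magnitudes of $i$ and $j$. By rotational invariance it has mean zero given those of either endpoint. It is at most $\Lambda/\sqrt d$ in absolute value, except with negligible probability. Set it to zero where this bound fails, subtract its two conditional means, and add back its mean. This changes it negligibly in $L^1$. We may thus assume that both conditional means vanish and that $|\alpha_e|\le\Lambda/\sqrt d$ always.

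Independently of everything else, put each active pair $e$ of $[n]$ in a graph $M$ with probability $v_e/2$, in a graph $M'$ with probability $v_e/2$, and in neither otherwise. Give the pairs of $M\cup M'$ conditionally independent signs $\xi_e$. The mean of $\xi_e$ is $\alpha_e$ on $M'[S]$, is $\psi_e$ clipped to $[-1,1]$ on $M[S]$, and is zero elsewhere. Declare a pair of $M\cup M'$ to be an edge when $\xi_e=1$. Declare any other active pair to be an edge with probability $(p_e-v_e/2)/(1-v_e)$.

This procedure produces hybrid $d$ up to $o(1)$. Applied to independent uniform signs, it produces $P_0$. It therefore suffices to show that $(M,M',\xi)$ is within $o(1)$ of the law in which the signs are independent and uniform.

\paragraph{The signs on $M'$.}
Given $S$ and $M'$, their chi-square divergence from uniform is $\sum_{\emptyset\ne H\subseteq M'[S]}(\E\alpha^H)^2$. Graphs with a vertex of degree one contribute nothing. Let $y_i=u_i\sqrt{\Lambda/d}$, and let $X$ be standard normal. By counting pairings of half-edges, at most $\E X^{\sum_ij_i}/\prod_ij_i!$ graphs have degrees $(j_i)$. Using $e^y-y\le e^{y^2}$ and \eqref{eq:S}, the mean of the divergence over $M'$ is at most
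\[
\E\prod_{i\in S}\big(e^{y_iX}-y_iX\big)-1\le\E e^{\Lambda K_1X^2/d}-1=o(1).
\]
At a cost $o(1)$, we may therefore first draw uniform signs on $M'$, independently of $S$. We then draw the magnitudes from their original conditional law given $S$, $M'$ and these signs. If \eqref{eq:soft} fails, which still has probability $o(1)$, we set $J=\emptyset$ and all $\psi_e=0$.

Now condition on $M'$ and its signs. The set $S$ keeps its prior law and is independent of $M$. The coefficients of the $\psi_e$ have some law that depends on $S$. They satisfy \eqref{eq:soft} and are independent of the signs $\sigma_{is}$. We use nothing else about them, so all bounds below are uniform in the conditioning.

\subsection{The second moment}

Let $x_0=\lceil3/\eta\rceil$. We call $S$ \emph{good} for $M$ if $M[S]$ has the properties in the following lemma, which is proved in the appendix.

\begin{lemma}\label{lem:mask}
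W.h.p.\ the graph $M[S]$ has the following properties.
\begin{enumerate}[(a)]
\item For every $\ell\ge3$, each edge lies in at most $K_2^{\ell-2}$ cycles of length $\ell$.
\item Each vertex has at most $K_2$ neighbors of smaller index.
\item Each $2$-connected $H$ with $|H|\le3x_0$ has at most $K_2^{\nu(H)}$ copies.
\item The sum of $\pi_i\pi_j\pi_l$ over all triangles $ijl$ is at most $A\bar d$. For each $i$, so is the sum of $\pi_j\pi_l$ over the triangles $ijl$ that contain $i$.
\end{enumerate}
\end{lemma}

Fix $M$. For a set $\cC$ of cycles, put $\|\cC\|=\sum_{C\in\cC}(|C|-2)$.

\paragraph{Expansion in cycles.}
Let $\theta_e$ be polynomials in $(\sigma_{e,s})_{s\in J}$ with no constant term and with $|\hat\theta_e(I)|\le b^{|I|}$. Expand $\E\theta^H$, and let $H_s$ be the set of edges whose monomial contains $s$. A term survives only if every $H_s$ is even, and the $H_s$ have union $H$. Split each $H_s$ into cycles, and record for each cycle the nonempty set of coordinates $s$ that use it. This gives
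\begin{equation}\label{eq:cycles}
|\E\theta^H|\le\sum_{\cC:\ \bigcup\cC=H}\ \prod_{C\in\cC}\big((1+b^{|C|})^{|J|}-1\big)\le\sum_{\cC:\ \bigcup\cC=H}b^{\|\cC\|},
\end{equation}
because $|J|b^2\le2A^{-1/2}$.

A \emph{cluster} is a nonempty set of cycles of $M[S]$, each colored red or blue, that is connected under the relation of sharing an edge. A cycle may occur in both colors. If $S$ is good, then for every edge $e$,
\begin{equation}\label{eq:cluster}
\sum_{\text{clusters }\cC\text{ using }e}(Ab)^{\|\cC\|}\le1.
\end{equation}
To see this, restrict the sum to clusters in which every cycle is reached from $e$ by a chain of at most $j$ cycles. Let $X_j$ be one plus the maximum of this restricted sum over $e$, so that $X_0=1$. Such a cluster consists of the cycles through $e$, together with a possibly empty cluster of depth at most $j-1$ at each of their edges. By (a),
\[
X_j\le\exp\Big(2\sum_{\ell\ge3}(AbK_2)^{\ell-2}X_{j-1}^\ell\Big).
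\]
Since $AbK_2\to0$, induction gives $X_j\le2$, which is \eqref{eq:cluster}.

\paragraph{Removing the clipping.}
For good $S$, put $\cL_S(\xi)=\E\prod_{e\in M[S]}(1+\xi_e\psi_e)$. Apart from clipping, this is the density of the signs on $M$ relative to the uniform law. Let $\mathcal B$ be the event that some $|\psi_e|>1$, so that $\Prob(\mathcal B)\le n^2\vartheta$. The $L^1$ distance from $\cL_S$ to the true density is at most
\[
\E\Big[\one_{\mathcal B}\Big(1+\prod_e\max(1,|\psi_e|)\Big)\Big]\le2\,\Prob(\mathcal B)^{1/2}\Big(\E\prod_e(1+\psi_e^{2R})\Big)^{1/2}.
\]
By \eqref{eq:power} and \eqref{eq:cycles}, the last expectation is at most $(1+\vartheta)^{n^2}\sum_\cC\vartheta^{|\bigcup\cC|}b^{\|\cC\|}$. Splitting $\cC$ into clusters and using \eqref{eq:cluster} bounds this by $e^{2n^2\vartheta}$. So the distance is $o(1)$.

\paragraph{Two communities.}
Let $S$ and $S'$ be good, and let $\E_\xi$ denote the average over uniform signs. By \eqref{eq:cycles},
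\[
\E_\xi\cL_S\cL_{S'}\le\sum_{\cC,\cC':\ \bigcup\cC=\bigcup\cC'\subseteq M[S\cap S']}b^{\|\cC\|+\|\cC'\|}.
\]
Color $\cC$ red and $\cC'$ blue, and split them into clusters. Each cluster is \emph{balanced}: its red cycles and its blue cycles have the same union $H$, which is $2$-connected. The right-hand side is thus at most the exponential of the total weight of the balanced clusters in $M[S\cap S']$, where a cluster with $\|\cdot\|=y$ has weight $b^y$. There are three cases.
\begin{itemize}
\item Clusters with $y>x_0$ have total weight at most $n^2A^{-x_0}=o(1)$, by \eqref{eq:cluster}.
\item Suppose that $y\le x_0$ and $H$ is not a triangle. Lemma~\ref{lem:cover}, applied to each color, gives $y\ge\nu(H)$. There are $O(1)$ isomorphism types $H$, and each copy carries $O(1)$ clusters. By (c), the total weight is $O(K_2b)=o(1)$.
\item If $H$ is a triangle, the cluster is this triangle in both colors, and has weight $b^2$.
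\end{itemize}
Let $\Theta(X)=\sum X_iX_jX_l$, summed over the triangles of $M[S]$, and let $X_i=\one\{i\in S'\}$. We have shown that
\begin{equation}\label{eq:two}
\E_\xi\cL_S\cL_{S'}\le(1+o(1))\,e^{b^2\Theta(X)}.
\end{equation}

\paragraph{Averaging over the overlap.}
Fix a good $S$, and let $S'$ have the prior law. We integrate out $X_n,X_{n-1},\dots$ in this order, each time replacing $X_i$ by the constant $2\pi_i$. The function $b^2\Theta$ is affine in $X_i$. If its slope $\lambda$ lies in $[0,1]$, then $\E e^{\lambda X_i}\le e^{2\pi_i\lambda}$, so the replacement can only increase the expectation.

It remains to bound the slope. By (a) and (b), at most $K_2^2$ triangles at $i$ contain a vertex of smaller index. In every other triangle at $i$, both remaining variables have already been replaced. By (d), the slope is at most $b^2(2K_2^2+4A\bar d)\le1$. After all replacements, (d) gives
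\begin{equation}\label{eq:overlap}
\E_{S'}e^{b^2\Theta(X)}\le e^{8b^2A\bar d}=1+o(1).
\end{equation}

Finally, put $\cL=\E_S[\one\{S\text{ good}\}\cL_S]$. Its mean under uniform signs is $\Prob(S\text{ good}\mid M)$. By \eqref{eq:two} and \eqref{eq:overlap}, $\E_\xi\cL^2\le1+o(1)$. Hence
\[
\E_\xi(\cL-1)^2\le o(1)+2\,\Prob(S\text{ not good}\mid M).
\]
The density of the signs on $M$ differs from $\cL$ by at most $o(1)+\Prob(S\text{ not good}\mid M)$ in $L^1$. Averaging over $M$, $M'$ and the signs on $M'$, and using Lemma~\ref{lem:mask}, completes the proof. \qed

\appendix
\section{Auxiliary results}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
Let $\cG_m$ be the event that, for all $i,j\in S$ and all $s$,
\[
|g_{is}|\le\log n,\qquad\big|\|g_i\|^2-d\big|\le\sqrt d\log n,\qquad\Big|\sum_{s>m}g_{is}g_{js}-(d-m)\one\{i=j\}\Big|\le\sqrt d\log n,
\]
and that, for $i\ne j$, we have $|\sum_{s\le m}g_{is}^2g_{js}^2-m|\le\sqrt m\log^5n$ and
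\begin{equation}\label{eq:char}
\int_{|\theta|\ge m^{1/4}/2}|\theta|^L\exp\Big(-\frac{\zeta^2\theta^2}8-\frac14\sum_{s\le m}\sin^2\frac{\theta|g_{is}g_{js}|}{\sqrt m}\Big)\,d\theta\le1.
\end{equation}
The first four conditions fail with negligible probability, by standard concentration bounds. Since $|g_{is}g_{js}|$ has a density, $\E\sin^2(u|g_{is}g_{js}|)\ge c\min(1,u^2)$. So the integral in \eqref{eq:char} has mean at most $n^{O(1)}e^{-c\sqrt m}$, which is negligible. On $\cG_m$ we have $\lambda_e=1+O(\Lambda/\sqrt d)$, and the bound on $Z_e-Y_{e,m}$ follows.

\medskip\noindent\textbf{Part A: coefficients.}
Put
\[
a_s=\frac{\lambda_e|g_{is}g_{js}|}{\sqrt m},\qquad y=(t_e-\lambda_eY_{e,m})\sqrt{d/m},\qquad\zeta'=\zeta\sqrt{d/m},\qquad U=\sum_{s\le m}a_s\sigma_s+\zeta'X,
\]
with independent uniform signs $\sigma_s$ and a standard normal $X$. Then
\[
\hat F_{e,m}(I)=\zeta\one\{I=\emptyset\}+(1-2\zeta)\,\E[\sigma^I\one\{U\ge y\}].
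\]
On $\cG_m$ we have $\max_sa_s\le\Lambda/\sqrt m$ and $\sum_sa_s^2=1+O(\Lambda/\sqrt m)$. Replacing $\lambda_e$ by $1$ changes $y$ by $O(\Lambda/\sqrt m)$, so $\omega_{e,m}\asymp\zeta+e^{-y^2/2}$. By symmetry we may assume $y\ge0$. If $y>\log n$, then $\Prob(U\ge y)$ is negligible and (i) holds. Assume now that $y\le\log n$.

Cram\'er's theorem for bounded summands \cite{Feller} states that a sum of independent centered variables, bounded by $\gamma$ and of total variance one, exceeds $y\in[0,\gamma^{-1/3}]$ with probability $\bar\Phi(y)(1+O((1+y^3)\gamma))$. Conditioning on $X$ and rescaling, we get
\[
\Prob(U\ge y)=\bar\Phi(y)\big(1+O(\Lambda/\sqrt m)\big).
\]
This gives the claim on $\hat F_{e,m}(\emptyset)$ in (i). For $m=d$ we have $y=t_e$, so together with Lemma~\ref{lem:fourier}(i) it also gives (ii).

For $1\le|I|\le L$, use Laplace inversion along $z=\lambda+\mathrm i\theta$, with $\lambda=y+1$:
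\[
\E[\sigma^I\one\{U\ge y\}]=\frac1{2\pi}\int_{\mathbb R}e^{-zy+\zeta'^2z^2/2}\prod_{s\in I}\sinh(za_s)\prod_{s\notin I}\cosh(za_s)\,\frac{d\theta}z.
\]
We have $e^{-\lambda y}\prod_s\cosh(\lambda a_s)=O(e^{-y^2/2})$ and $|\sinh(za_s)|\le|z|a_s\cosh(\lambda a_s)$. Also
\[
\frac{|\cosh(za_s)|^2}{\cosh^2(\lambda a_s)}=1-\frac{\sin^2(\theta a_s)}{\cosh^2(\lambda a_s)}\le e^{-\sin^2(\theta a_s)/2}.
\]
Therefore
\[
|\hat F_{e,m}(I)|\le\frac{\Lambda e^{-y^2/2}}{m^{|I|/2}}\int_{\mathbb R}|z|^{L}\exp\Big(-\frac{\zeta^2\theta^2}2-\frac14\sum_{s\le m}\sin^2(\theta a_s)\Big)\,d\theta.
\]
For $|\theta|\le m^{1/4}$ the sum is at least $\theta^2/2$, so this range contributes at most $\Lambda$ to the integral. The rest contributes $O(1)$, by \eqref{eq:char} after rescaling $\theta$ by $\lambda_e$. This proves (i).

\medskip\noindent\textbf{Part B: cycles.}
Label the cycle $1,\dots,\ell$. Let $e$ and $e'$ be its edges at $\ell$, and condition on vectors $g_1,g_{\ell-1}$ that satisfy the conditions of $\cG_m$. Then $(Y_{e,m},Y_{e',m})$ is a centered Gaussian vector with covariance $\Sigma=(1-m/d)I+O(\log n/\sqrt d)$. The mean of
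\[
\exp\Big(-\frac{(t_e-Y_{e,m})^2+(t_{e'}-Y_{e',m})^2}{2\rho^2}\Big)
\]
equals $2\pi\rho^2$ times the density of $\mathcal N(0,\Sigma+\rho^2I)$ at $(t_e,t_{e'})$. Here $\Sigma+\rho^2I=I+O(1/\log n)$, and the thresholds are $O(\sqrt{\log n})$. So this density is $O(\varphi(t_e)\varphi(t_{e'}))\le\Lambda v_ev_{e'}$. The same computation for a single edge gives $\Lambda\rho v_e$, and the additive terms satisfy $\zeta\le\rho v_e$. Now integrate out $g_\ell,g_{\ell-1},\dots,g_2$ in turn, each time keeping only those conditions of $\cG_m$ that concern the remaining vectors. This proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
We use the following observation twice. Suppose that a nonnegative weighted count of configurations has conditional mean at most $\lambda$, given the presence of any fewer than $r$ of them. Then its $r$th moment is at most $\lambda^r$.

For (a)--(c), fix $S$ satisfying \eqref{eq:S}, and let $u=(u_i)_{i\in S}$. Let $ii'$ be an active pair, and count the paths from $i$ to $i'$ in $M[S]$ with $j$ interior vertices. The mean is at most $u_iu_{i'}K_1^j\le K_1^j$. So the count exceeds $K_2^j$ with probability at most $A^{-j}$, and a union bound handles all $j>x_0$.

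For $j\le x_0$, condition on the presence of $O(1)$ edges, with adjacency matrix $\mathsf F$. The conditional mean is at most $((uu^\top+\mathsf F)^{j+1})_{ii'}$. In the expansion of this power, the term without $\mathsf F$ contributes at most $K_1^j$. Every other term has at most $j$ factors $uu^\top$, and so has operator norm $O(K_1^j)$. Hence the $r$th moment is $O(K_1^{jr})$ for every fixed $r$, and (a) follows from Markov's inequality with $r$ large.

The $u_i$ are nonincreasing. So the expected number of neighbors of $i$ with smaller index is at most $\sum_{l\in S,\,l<i}u_iu_l\le K_1$, and Chernoff's bound gives (b). For (c), take a spanning $2$-connected subgraph of $H$ with $\nu(H)$ edges and degrees $j_z\ge2$. The expected number of copies of $H$ is at most $\prod_z\sum_{i\in S}u_i^{j_z}\le K_1^{\nu(H)}$, and Markov's inequality applies.

For (d), let $S$ be random again. The first claim follows from \eqref{eq:pi} and Markov's inequality. For the second, condition on $i\in S$ and on $O(1)$ triangles at $i$. Triangles at $i$ with two new vertices contribute at most $\Lambda\bar d$ to the conditional mean, by \eqref{eq:pi}. Those with an old vertex $j\ne i$ and one new vertex contribute at most $u_iu_j\sum_l\pi_lu_l^2\le\Lambda K$ for each $j$. The remaining ones contribute $O(1)$. So the $r$th moment is at most $(\Lambda\bar d)^r$. Markov's inequality with $r$ large and a union bound over $i$ finish the proof.
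\end{proof}

\end{document}
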